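# Which Prioritizations Can the Independence Surrogate Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector trained only on mundane data needs a **surrogate** for the process it is meant to find. Helman and Bhangoo compare two. The **uniform surrogate** ranks transactions by rarity, and the **independence surrogate** ranks them by rarity relative to the product of the marginal frequencies. Given a suitable training sample, the first produces any ranking of the transaction space $S$. We ask which strict rankings the second produces, from samples in which every transaction occurs.

The answer depends on the number of features. With $k$ features of $D$ values each and $k\ge C\ln^3D$, all but an $\exp(-ck^{1/3})$ fraction of the rankings are produced by samples of size at most $|S|^9$. With two features and $D$ large, the fraction produced is $e^{-\Theta(D)}$ under every limit on the sample size between $|S|^9$ and $\exp(c\sqrt D)$. If the two domain sizes differ by a fixed factor, the fraction is superexponentially small even with no such limit. Finally, recognizing the producible rankings of two features is complete for the existential theory of the reals, and some of them require doubly exponential samples.

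## 1 Introduction

Stated abstractly, our problem is this. A table of counts is given, and each cell is scored by comparing its count with the count expected if the features were independent. The cells are sorted by score, and the scores are then discarded. We wish to know which orders can result.

The motivation is the information prioritization system of Helman and Bhangoo [9], which builds on work of Helman and Liepins [10] in **computer intrusion detection**. That system has no examples of misuse and puts a generic model in their place. The uniform model is fixed in advance. The independence model is computed from the very sample with which it is compared, so the scores it assigns cannot be varied separately. An analyst who adopts it therefore excludes certain prioritizations before seeing any data.

We measure how many are excluded.

1. With two features, such as *User* and *Command*, almost every ranking is excluded. For domain sizes $m\le n$, we prove this for samples of size up to $\exp(c\sqrt n)$, and for samples of any size when $n-m\ge Cn/\ln n$.

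2. With many features of equal domain size, almost no ranking is excluded. A number of features polylogarithmic in the domain size is enough, as is a sample of size polynomial in the number of cells.

3. Even with two features, deciding whether a given ranking can occur is as hard as solving polynomial inequalities over the reals.

The reciprocal of the independence score is known in data mining as **lift** or interest [4], and its logarithm as pointwise mutual information [5]. Williams [18] discusses its dependence on the marginals. We know of no earlier study of how many orderings it can induce. The closest work is of three kinds. Johnson, Lewis and Yau [11] study the line sums allowed by the *signs* of a matrix's entries, whereas we prescribe their full order. Crona et al. [7] ask what an ordering of a table implies about interactions among features, and Conitzer [6] studies equilibria of games with ordinal payoffs. Lastly, there are results on random convex hulls [15, 17] and on optimal strategies in random games [3, 12]. In those results the numerical entries are random. Here only their order is random, and the numbers may be chosen after the order is seen. Controlling that choice is the main difficulty for two features.

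Section 2 fixes the definitions. Sections 3, 4 and 5 present the three results in turn, and Section 6 lists what remains open. Notation is collected in Appendix 1, and all proofs are in Appendix 2.

## 2 Summary of the Model

### 2.1 Surrogates and Rankings

A **transaction** $x=(x_1,\dots,x_k)$ assigns a value to each of $k$ features, each with a finite domain. The space of transactions is $S$. Throughout, a **training sample** $DB$ contains every transaction at least once, so all scores are finite. No features are projected away.

Let $\theta(x)$ be the relative frequency of $x$ in $DB$, and let $\theta_i$ be the marginal of $\theta$ on feature $i$. The **lift** of $x$ is
$$L(x)=\frac{\theta(x)}{\prod_i\theta_i(x_i)}.$$
Under the independence surrogate, the detector of [9] gives $x$ the score $1/L(x)$.

A **ranking** is a listing $x^1,\dots,x^{|S|}$ of $S$ from least to most suspicious. We say that $DB$ **produces** the ranking if $L(x^1)>L(x^2)>\cdots>L(x^{|S|})$. A ranking is **producible** if some sample produces it. Under the uniform surrogate the corresponding notion is trivial: give $x^j$ the count $|S|+1-j$.

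**Example:** As in [9], let the users be Fred and Sue and the commands be *execute* and *edit*. In a $2\times2$ table with distinct lifts, the cells of one diagonal have lift above 1 and the other two have lift below 1. Hence at most 8 of the 24 rankings are producible. In particular, no sample makes both of Sue's transactions more suspicious than both of Fred's.

Below, $C$ and $c$ denote positive absolute constants, which may change from one use to the next.

### 2.2 From Real Weights to Samples

The first lemma lets us work with real weights in place of counts.

**Lemma 1:** Let $Q=Q_1\times\cdots\times Q_k$ be a positive product distribution on $S$, let $\nu$ be a positive function on $S$, and let $0<\varepsilon\le1$. Suppose that

- the marginal sums of $\nu$ satisfy $Q_i(v)\le\nu_i(v)\le(1+\varepsilon)Q_i(v)$ for all $i,v$, and
- $\nu/Q$ falls by a factor greater than $(1+\varepsilon)^{2k+1}$ at each step of a given ranking.

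Then a sample of size at most $4/(\varepsilon\min\nu)$ produces that ranking.

**Lemma 2:** A ranking of an $m\times n$ table is producible if and only if there are a real matrix $A$, with entries strictly decreasing along the ranking, and positive vectors $p,q$ such that $p^{\mathsf T}A=0$ and $Aq=0$. For a producing sample, one may take $A=L-1$ entrywise, with $p,q$ the marginals.

**Proofs:** See Appendix 2, Part II.

Thus a two-feature ranking is producible exactly when it is the payoff order of some zero-sum game having an equilibrium that uses every action.

## 3 Two Features

Let $\rho(m,n;T)$ be the fraction of the $(mn)!$ rankings of an $m\times n$ table that are produced by samples of size at most $T$. We allow $T=\infty$.

**Theorem 1:** Let $2\le m\le n$.

(a) For every finite $T\ge mn$,
$$\rho(m,n;T)\le 2^{-n}\exp\!\big(Cn^{5/6}(\ln T)^{1/3}\big).$$

(b) $\rho(m,n;\infty)\le C^n\,n^{-(n-m)/4}$.

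(c) For all sufficiently large $n$, $\rho(n,n;n^{18})\ge 4^{-n}/n^2$.

**Proof:** See Appendix 2, Part III.

For a square table, parts (a) and (c) give $\rho(n,n;T)=e^{-\Theta(n)}$ throughout the range $|S|^9\le T\le\exp(c\sqrt n)$. Part (b) is exponentially small once $n-m\ge C'n/\ln n$ for a suitable constant $C'$. It is superexponentially small when $n/m$ is bounded below by a constant greater than 1.

The obstruction in the example was one row dominating another. This does not explain the theorem, since a random ranking of a large square table almost never has a dominated row or column.

Instead, we group the ranks into a small number of levels, chosen so that lowering every entry of a column by one level hardly changes the column's distribution. Each column then confines the marginal $p$ to a slab. We replace the slabs one at a time by random hyperplanes, for which the chance of a common point is known to be small.

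## 4 Many Features

When there are many features, the conclusion is reversed.

**Theorem 2:** Let $S$ have $k$ features with $D\ge2$ values each, where $k\ge C\ln^3D$. Then all but at most an $\exp(-ck^{1/3})$ fraction of the rankings of $S$ are produced by samples of size at most $|S|^9$.

**Proof:** See Appendix 2, Part IV.

We place nearly all of the sample on the first $\lceil k^{1/3}\rceil D$ transactions of the ranking. These essentially fix the marginals, after which the other transactions can be ordered freely using very small weights.

To order the heavy transactions, we use an observation of Ay [2]: at a local maximizer of the divergence from independence, all points of the support have the same lift. We add a small linear term to the divergence, which separates those lifts in the desired order. The work is to show that the constrained optimum is an interior point. This follows from strong convexity and a symmetry: two transactions of equal weight can exchange their values in any feature without changing any marginal.

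## 5 Recognizing Producible Rankings

The **independence surrogate realization problem** (ISRP) is the following.

INSTANCE: A ranking of an $m\times n$ table.

QUESTION: Is the ranking producible?

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the real numbers. It contains NP.

**Theorem 3:** ISRP is $\exists\mathbb R$-complete.

**Corollary:** For every $s\ge1$, some ranking of an $(s+4)\times(3s+8)$ table is producible, but only by samples of more than $2^{2^s}$ transactions.

**Proofs:** See Appendix 2, Part V.

## 6 Future Work

Three questions are not settled here.

- **Unlimited samples for square tables.** We expect $\rho(n,n;\infty)$ to be exponentially small, but have not proved that it tends to zero. By the Corollary, one cannot reduce this to Theorem 1(a) by shrinking every producing sample.
- **The exact rate.** For square tables with $T=|S|^9$, the fraction lies between $4^{-(1+o(1))n}$ and $2^{-(1-o(1))n}$.
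- **The transition.** Our theorems leave open the range $3\le k<C\ln^3D$. In particular, does some fixed number of features make almost every ranking producible as $D\to\infty$?

## Appendix 1: Notation

$S$ – The transaction space.

$k$, $D$ – The number of features, and their domain size when it is common to all.

$m$, $n$ – The domain sizes when there are two features.

$L(x)$ – The lift of $x$ in the training sample.

$\rho(m,n;T)$ – The fraction of rankings produced by samples of size at most $T$.

$\Delta$ – The simplex of probability vectors in $\mathbb R^m$.

$\mathbf 1$, $e_i$ – The all-ones vector and the $i$th unit vector.

$X\succeq Y$ – The matrix $X-Y$ is positive semidefinite.

## Appendix 2: Proofs

### I. Results Used

Besides standard scalar probability inequalities, we use four results.

**(F1)** [15] The convex hull of $m$ independent points with a common absolutely continuous distribution on $\mathbb R^h$ contains the origin with probability at most $\Pr\{\mathrm{Bin}(m-1,\frac12)\ge h\}$. (For $m\le h$ both probabilities are zero.)

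**(F2)** [16, 1] If $r\ge d$, then $r$ real polynomials of degree at most 2 in $d$ variables realize at most $(16er/d)^d$ sign patterns in $\{-,0,+\}^r$.

**(F3)** [14] Let $X_i$ be independent positive semidefinite $M\times M$ matrices of norm at most $b$, with $\sum_i \mathbb E X_i\succeq\gamma I$. Then $\sum_iX_i\succeq(\gamma/2)I$ except with probability at most $Me^{-\gamma/(8b)}$.

**(F4)** [13] Deciding whether a finite system of strict polynomial inequalities with integer coefficients has a real solution is $\exists\mathbb R$-complete.

### II. Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** Put $\tau=1/(\varepsilon\min\nu)$ and give $x$ the count $\lceil\tau\nu(x)\rceil$. This lies between $\tau\nu(x)$ and $(1+\varepsilon)\tau\nu(x)$. Each marginal count therefore lies between $\tau Q_i(v)$ and $(1+\varepsilon)^2\tau Q_i(v)$, and the sample has size at most $4\tau$. Up to a factor common to all $x$, the lift equals $\nu(x)/Q(x)$ times a number in $[(1+\varepsilon)^{-2k},1+\varepsilon]$. The order is thus preserved. QED

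**Proof of Lemma 2:** For a sample with marginals $p,q$, we have $\sum_ip_iL_{ij}=1$ and $\sum_jq_jL_{ij}=1$. So $A=L-1$ has the stated properties.

Conversely, normalize $p$ and $q$ to sum to 1. For small $t>0$, the table $\nu_{ij}=p_iq_j(1+tA_{ij})$ is positive and has marginals $p,q$. Apply Lemma 1 with $\varepsilon$ small. QED

### III. Proof of Theorem 1

For an integer $K\ge1$, put $\varphi=\pi/(K+1)$ and
$$\omega_a=\frac{2\sin^2(a\varphi)}{K+1}\quad(1\le a\le K),\qquad \delta=\varphi\sqrt m .$$
The $\omega_a$ sum to 1. A **level column** is a random vector $\mathbf a\in\{1,\dots,K\}^m$ with independent coordinates of distribution $\omega$.

**Lemma 3:** If $U\subseteq\{0,\dots,K\}^m$ is closed under increasing coordinates, then $\Pr\{\mathbf a\in U,\ \mathbf a-\mathbf 1\notin U\}\le\delta$.

**Proof:** The probability equals $\Pr\{\mathbf a\in U\}-\Pr\{\mathbf a-\mathbf 1\in U\}$. It is therefore at most the total variation distance between the laws of $\mathbf a$ and $\mathbf a-\mathbf 1$.

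Multiplying the identity $\sin((a-1)\varphi)+\sin((a+1)\varphi)=2\cos\varphi\sin(a\varphi)$ by $\sin(a\varphi)$ and summing gives $\sum_{a<K}\sqrt{\omega_a\omega_{a+1}}=\cos\varphi$. So the two laws have Hellinger affinity $\cos^m\varphi$. Their distance is at most $\sqrt{1-\cos^{2m}\varphi}\le\sqrt m\,\sin\varphi\le\delta$. QED

Generate a uniformly random ranking by giving the cells independent uniform labels in $(0,1)$ and listing them by decreasing label. Cut $(0,1)$ into consecutive intervals of lengths $\omega_1,\dots,\omega_K$. Let the **level** $a_{ij}$ be the index of the interval containing the label of cell $(i,j)$. The $n$ columns of levels are independent level columns.

Suppose a sample produces the ranking, and take $A=L-1$ and $p\in\Delta$ from Lemma 2. Since $A$ increases with the label, there are **thresholds** $f_0<\cdots<f_K$ with $f_{a_{ij}-1}<A_{ij}<f_{a_{ij}}$ for all cells. From $p^{\mathsf T}A=0$ we obtain
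$$\sum_ip_if_{a_{ij}-1}<0<\sum_ip_if_{a_{ij}}\qquad(j=1,\dots,n).\tag{1}$$

**Lemma 4:** For fixed $f_0<\cdots<f_K$, the probability that some $p\in\Delta$ satisfies (1) is at most $2^{-n}(1+\sqrt{2\delta})^{2n}$.

**Proof:** We may assume $2\delta\le1$. Given the levels, choose each $z_{ij}$ independently and uniformly in $[f_{a_{ij}-1},f_{a_{ij}}]$. The $z_{ij}$ are then independent with a common density. Associate with column $j$ a **slab** and a **hyperplane**:
$$G_j=\Big\{p\in\Delta:\sum_ip_if_{a_{ij}-1}\le0\le\sum_ip_if_{a_{ij}}\Big\},\qquad H_j=\Big\{p\in\Delta:\sum_ip_iz_{ij}=0\Big\}.$$
We claim that for every fixed nonempty compact convex $\Omega\subseteq\Delta$,
$$\Pr\{\Omega\cap G_j\ne\emptyset\}\le\Pr\{\Omega\cap H_j\ne\emptyset\}+2\delta.\tag{2}$$

Indeed, if $\Omega$ meets $G_j$ but misses $H_j$, then $\sum_ip_iz_{ij}$ has one sign on $\Omega$. Suppose it is positive, and let
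$$U=\Big\{\mathbf b:\ \sum_ip_if_{b_i}>0\text{ for all }p\in\Omega\Big\}.$$
The level column $\mathbf a_j$ lies in $U$, because $f_{a_{ij}}\ge z_{ij}$. The vector $\mathbf a_j-\mathbf 1$ does not, because $\Omega$ meets $G_j$. By Lemma 3, this has probability at most $\delta$.

If the sign is negative, use $U=\{\mathbf b:\sum_ip_if_{b_i}\ge0\text{ for some }p\in\Omega\}$. Again $\mathbf a_j\in U$ and $\mathbf a_j-\mathbf 1\notin U$. This proves (2).

We now make a Lindeberg-type replacement. Let $P(r,h)$ be the probability that $r$ slabs and $h$ hyperplanes, from distinct columns, have a common point. Condition on all of these except one slab, and let $\Omega$ be their intersection. Applying (2) when $\Omega\ne\emptyset$ gives
$$P(r,h)\le P(r-1,h+1)+2\delta\,P(r-1,h).$$
By induction,
$$P(n,0)\le\sum_{h=0}^n\binom nh(2\delta)^{n-h}P(0,h).$$

The hyperplanes $H_1,\dots,H_h$ meet exactly when the origin is in the convex hull of the $m$ points $(z_{i1},\dots,z_{ih})$. Put $t=\sqrt{2\delta}\le1$. By (F1), Markov's inequality and $m\le n$,
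$$P(0,h)\le t^h\Big(\frac{1+1/t}2\Big)^n.$$
Hence $P(n,0)\le(t^2+t)^n\big((1+1/t)/2\big)^n=2^{-n}(1+t)^{2n}$. QED

**Proof of (a):** The bound is trivial if $\ln T>\sqrt n$. Otherwise take $K=\lceil n^{5/6}(\ln T)^{-2/3}\rceil$. Since $T\ge2n\ge4$, we have $K+1\le n+1\le T-1$.

In a sample of size at most $T$, each lift lies in $[1/T,T]$ and is a fraction with denominator at most $T^2$. So the entries of $A$ cut $(-1,T)$ into open intervals of length at least $T^{-4}$. Each interval contains at least $T-1\ge K+1$ multiples of $T^{-5}$.

We may therefore choose the thresholds among the multiples of $T^{-5}$ in $(-1,T)$. There are at most $T^{7(K+1)}$ such choices. By Lemma 4,
$$\rho(m,n;T)\le2^{-n}\exp\!\big(7(K+1)\ln T+2n\sqrt{2\delta}\big).$$
As $\delta\le\pi\sqrt n/K$ and $\ln T\le\sqrt n$, both terms in the exponent are $O(n^{5/6}(\ln T)^{1/3})$. QED

**Proof of (b):** Put $g=n-m$. If $g<10\sqrt n$, then $n^{g/4}\le C^n$ and there is nothing to prove. Otherwise take $K+1=\lfloor g/2\rfloor$, so that $\delta\le3\pi\sqrt n/g<1$. The pair $(p,f)$ has $d=m+K+1$ coordinates, where $d\ge n/2$ and $n-d\ge g/2$.

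For $p\in\Delta$ and increasing $f$, define
$$Y(p,f)=\Big\{\mathbf a:\ \sum_ip_if_{a_i-1}\le0<\sum_ip_if_{a_i}\Big\}.$$
By Lemma 3, each such set has probability at most $\delta$. By (1), a producible ranking has all $n$ level columns in one such set.

We use double sampling, as in [8]. Draw $\lceil n/\delta\rceil$ further level columns, for a total of $R$, where $n/\delta\le R\le3n/\delta$. If some $Y(p,f)$ contains the first $n$ columns, fix one such set. The expected number of new columns in it is at most $2n$, so with probability at least $1/2$ there are at most $4n$.

Thus, with probability at least $\rho(m,n;\infty)/2$, some index set $\{j\le R:\mathbf a_j\in Y(p,f)\}$ has at most $5n$ elements and includes $1,\dots,n$.

For given columns, these index sets are determined by the signs of $2R$ quadratics in $(p,f)$. By (F2), there are at most $(32eR/d)^d\le(192e/\delta)^d$ of them. Permute the columns at random, which does not change their distribution. A given set of at most $5n$ columns covers the first $n$ positions with probability at most $(5n/R)^n\le(5\delta)^n$. Therefore
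$$\rho(m,n;\infty)\le2(192e/\delta)^d(5\delta)^n\le C^n\delta^{g/2}.$$
Finally, $\delta^{g/2}\le(3\pi)^{g/2}(n/g)^{g/2}n^{-g/4}$, and $(n/g)^{g/2}\le e^{n/2}$. QED

**Proof of (c):** Let $B$ be an $(n-1)\times(n-1)$ matrix and let $u,v\in\mathbb R^{n-1}$, all with independent standard Gaussian entries. Put $r=u^{\mathsf T}B^{-1}v$ and
$$A=\begin{pmatrix}r&u^{\mathsf T}\\ v&B\end{pmatrix},\qquad p=(1,-B^{-\mathsf T}u),\qquad q=(1,-B^{-1}v).$$
Then $p^{\mathsf T}A=0$ and $Aq=0$.

By rotational invariance, the kernel of the matrix $(v\ \ B)$ is a uniformly random line. So $q$ is distributed as $\xi/\xi_1$ for a standard Gaussian $\xi\in\mathbb R^n$, and the same is true of $p$. Given $B$ and $v$, the number $r$ is centered Gaussian with standard deviation $\|B^{-1}v\|$. Hence, with probability $1-o(1)$:

- all $|p_i|$ and $|q_j|$ lie in $[n^{-2},n^2]$;
- $n^{1/3}\le|r|\le n$, and all other entries of $A$ have magnitude at most $n^{1/4}$;
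- the magnitudes of any two entries differ by at least $n^{-5}$.

Now change the signs of any of the rows $2,\dots,n$ and columns $2,\dots,n$. This preserves the distribution and the three conditions, and it changes the signs of the corresponding coordinates of $p$ and $q$. (Sign symmetry is used similarly in [3, 17].) So with probability $(1-o(1))4^{1-n}$, the conditions hold and $p,q$ are positive.

In that event, normalize $p$ and $q$ to sum to 1. Their coordinates are then at least $n^{-5}$. Apply Lemma 1 with $\nu_{ij}=p_iq_j(1+A_{ij}/(2n))$ and $\varepsilon=n^{-7}$. Consecutive ratios are at least $1+n^{-6}/3$. So for large $n$, a sample of size at most $8n^{17}\le n^{18}$ produces the ranking of $A$.

The order of the $n^2-1$ Gaussian entries is uniformly random. Thus at least a fraction $(1-o(1))4^{1-n}$ of their $(n^2-1)!$ orders extend to a ranking so produced. Dividing by $(n^2)!$ gives (c). QED

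### IV. Proof of Theorem 2

Put $\lambda=\lceil k^{1/3}\rceil$, $M=\lambda D$ and $\alpha=k/(48\lambda)$. Taking $C$ large makes both $\lambda$ and $\lambda/\ln D$ as large as we wish.

Draw $x^1,\dots,x^M$ independently and uniformly from $S$. We show that, except with probability $e^{-c\lambda}$, these points are distinct and *every* ranking beginning with them is produced by a sample of size at most $|S|^9$. This suffices, because conditioned on being distinct they are distributed as the first $M$ entries of a random ranking.

**Step 1: The points are well spread.** Call a feature **balanced** if each of its values occurs between $\lambda/2$ and $2\lambda$ times among the points. By Chernoff's inequality, a given feature is unbalanced with probability at most $2De^{-\lambda/8}$.

Let $B_i$ be the $M\times M$ matrix whose $(a,b)$ entry is 1 if $x^a_i=x^b_i$ and 0 otherwise. It is positive semidefinite, and its norm is the largest number of occurrences of a value. Also
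$$\mathbb EB_i=(1-1/D)I+\mathbf 1\mathbf 1^{\mathsf T}/D\succeq I/2.$$
Let $X_i=B_i$ if feature $i$ is balanced, and $X_i=0$ otherwise. The $X_i$ are independent, $\|X_i\|\le2\lambda$, and
$$\mathbb EX_i\succeq(1/2-2MDe^{-\lambda/8})I\succeq I/4.$$
By (F3), except with probability $2kDe^{-\lambda/8}+Me^{-k/(64\lambda)}$,
$$\text{all features are balanced, and }\ \sum_iB_i\succeq(k/8)I.\tag{3}$$

**Step 2: A convex program.** Let $W=\{w\in[\frac12,\frac32]^M:\sum_aw_a=M\}$. Write $s_i(v;w)=\sum_{a:\,x^a_i=v}w_a$ and $h(t)=t\ln t-t$, with $h(0)=0$. Define
$$\Psi(w)=\sum_{i,v}h(s_i(v;w))-\sum_ah(w_a)-\sum_a\frac aM\,w_a .$$
If all features are balanced, then $\lambda/4\le s_i(v;w)\le3\lambda$ on $W$, and
$$\partial_a\Psi(w)=\sum_i\ln s_i(x^a_i;w)-\ln w_a-\frac aM.\tag{4}$$
Under (3), the Hessian on $W$ satisfies
$$\nabla^2\Psi\succeq\frac1{3\lambda}\sum_iB_i-2I\succeq(2\alpha-2)I\succeq\alpha I.\tag{5}$$
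Let $w^*$ minimize $\Psi$ on $W$.

**Step 3: Exchanging values.** Fix $a\ne b$. Let $\bar w$ be the lexicographically first minimizer of $\Psi$ on $W_{ab}=\{w\in W:w_a=w_b\}$, and put
$$Z_{ab}=\sum_{i=1}^k\big[\ln s_i(x^a_i;\bar w)-\ln s_i(x^b_i;\bar w)\big].$$

Suppose we exchange $x^a_i$ and $x^b_i$ for one feature $i$. For $w\in W_{ab}$, no sum $s_j(v;w)$ changes. So $\bar w$ is unchanged, as is the balance of every feature. The $i$th term of $Z_{ab}$ changes sign, and the other terms stay the same.

Make such exchanges independently with probability $1/2$ in each feature. This preserves the distribution of the points. Given balanced original points, it turns $Z_{ab}$ into a sum of $k$ independently signed terms, each of magnitude at most $\ln12$. By Hoeffding's inequality,
$$\Pr\{\text{all features balanced and }|Z_{ab}|>\alpha/8\}\le2e^{-ck/\lambda^2}.$$
Since $k/\lambda^2\ge\lambda/8$, a union bound shows that, except with probability $e^{-c\lambda}$, (3) holds and $|Z_{ab}|\le\alpha/8$ for all pairs. Assume this from now on. The points are then distinct, since two equal points would give $\sum_iB_i$ two equal rows.

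**Step 4: The minimizer is interior.** Fix $a\ne b$ and take $\bar w$ as above. By (4),
$$|\partial_a\Psi(\bar w)-\partial_b\Psi(\bar w)|\le\alpha/8+1\le\alpha/5.$$
Write $w^*=w'+t(e_a-e_b)$, where $t=(w^*_a-w^*_b)/2$. Then $w'\in W_{ab}$, so optimality of $\bar w$ gives $\nabla\Psi(\bar w)\cdot(w'-\bar w)\ge0$. Also $\|w^*-\bar w\|^2\ge2t^2$, because $w'-\bar w$ is orthogonal to $e_a-e_b$. By (5),
$$0\ge\Psi(w^*)-\Psi(\bar w)\ge\nabla\Psi(\bar w)\cdot(w^*-\bar w)+\frac\alpha2\|w^*-\bar w\|^2\ge-\frac\alpha5|t|+\alpha t^2 .$$
Thus $|w^*_a-w^*_b|\le2/5$ for all pairs. The coordinates average 1, so all of them lie strictly between $1/2$ and $3/2$. It follows that the $M$ derivatives (4) are equal at $w^*$.

Put $\nu(x^a)=w^*_a/M$ and $Q_i(v)=s_i(v;w^*)/M$, and let $Q$ be the product of the $Q_i$. Equality of the derivatives says that, for some $\Lambda>0$,
$$\frac{\nu(x^a)}{Q(x^a)}=\Lambda e^{-a/M}\qquad(1\le a\le M).$$
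On these points $\nu$ sums to 1 and $Q$ sums to at most 1. So the largest ratio is at least 1, and all the ratios are at least $1/e$.

**Step 5: The remaining transactions.** Write $V=|S|=D^k$, and let $x^{M+1},\dots,x^V$ be any continuation of the ranking. For $j>M$ set
$$\nu(x^j)=V^{-3}e^{-j/V}Q(x^j).$$
Then $\nu/Q$ falls by a factor of at least $e^{1/V}$ at every step of the ranking.

The added mass is at most $V^{-3}$, while $Q_i(v)\ge1/(4D)\ge1/V$. So the marginal condition of Lemma 1 holds with $\varepsilon=V^{-2}$. The ratio condition holds because $2k+1<V$.

Finally, $Q(x)\ge(4D)^{-k}\ge V^{-3}$, so $\min\nu\ge V^{-6}/e$. Lemma 1 gives a sample of size at most $4eV^8\le V^9$. QED

### V. Proofs of Theorem 3 and Its Corollary

Membership in $\exists\mathbb R$ follows from Lemma 2. For hardness we reduce from the problem in (F4), in two stages.

**Ratio constraints.** For a positive vector $p$, write $p(I)=\sum_{i\in I}p_i$. A **ratio constraint** is an inequality
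$$\frac{p(I)}{p(J)}<\frac{p(I')}{p(J')},\tag{6}$$
where the four index sets are nonempty and $I\cap J=I'\cap J'=\emptyset$.

Take a system of strict inequalities, and compute its polynomials by arithmetic circuits starting from the variables and the constant 1. Represent each variable and each intermediate value as a difference of two positive quantities. For this use $1=(1+1)-1$, the evident rules for sums and differences, and
$$(a-b)(a'-b')=(aa'+bb')-(ab'+a'b).$$
Each inequality becomes $F<F'$, where $F$ and $F'$ are computed from positive variables and 1 by separate polynomial-size circuits using only addition and multiplication. Pass every operand through its own copy gate.

Introduce a positive variable for each gate. In $F$, require it to exceed the result of applying the gate to its input variables. In $F'$, require it to be smaller than that result. Require the output variable of $F$ to be less than that of $F'$.

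By monotonicity, these conditions imply $F<F'$. By continuity, they can be met whenever $F<F'$.

Now homogenize, with a variable $y_0$ standing for 1. A product condition $z'z''<zy_0$ is the ratio constraint $z'/y_0<z/z''$, and likewise for the reverse inequality. A linear condition becomes a ratio constraint after both sides are divided by one further variable $y_1$. The copy gates ensure that no variable is repeated within a ratio. So solvability of ratio constraints in positive reals is $\exists\mathbb R$-hard.

**The ranking.** Given ratio constraints on $p_1,\dots,p_m$, build a table with $m$ rows. Its columns come in **blocks**, and each cell is marked positive or negative.

Each constraint (6) receives a block of two columns. Its cells are listed in six groups:

1. rows $I$ of the first column;
2. rows $I'$ of the second column;
3. rows outside $I\cup J$ of the first column;
4. rows outside $I'\cup J'$ of the second column;
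5. rows $J$ of the first column;
6. rows $J'$ of the second column.

Groups 1–3 are marked positive and groups 4–6 negative.

After these blocks come $m$ **balancing** blocks of one column each. In the $i$th, the cell in row $i$ is marked positive and listed first, and the other cells form one negative group. Within any group, cells are listed by row.

The ranking lists the positive cells, block by block from first to last. It then lists the negative cells, block by block from last to first.

**If the ranking is producible, the constraints are solvable.** Take $A$ and $p$ from Lemma 2. The cells of the last column are consecutive in the ranking. Their entries are distinct and have zero $p$-weighted sum, so they include both signs. Hence every entry in the other columns has the sign with which it is marked.

Consider the block for (6). Let $\beta_1$ be the least entry of group 1 and $\beta_2$ the greatest entry of group 2. Let $\beta_5$ be the greatest magnitude in group 5 and $\beta_6$ the least magnitude in group 6. The ranking gives $\beta_1>\beta_2>0$ and $0<\beta_5<\beta_6$.

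Both columns have zero $p$-weighted sum. Since group 3 is positive and group 4 is negative,
$$\beta_1p(I)\le\beta_5p(J),\qquad \beta_2p(I')\ge\beta_6p(J').$$
Therefore $p(I)/p(J)\le\beta_5/\beta_1<\beta_6/\beta_2\le p(I')/p(J')$, which is (6).

**If the constraints are solvable, the ranking is producible.** Take a solution with $\sum_ip_i=1$. For a constraint (6), let $r<r'$ be its two sides, and choose $\gamma\in(r/r',1)$. Give groups 1–6 the values
$$1,\quad\gamma,\quad0,\quad0,\quad-r,\quad-\gamma r'.$$
Both columns then lie in $p^\perp$. Perturb the entries slightly to obtain the prescribed strict order and signs. Restore membership in $p^\perp$ by multiplying groups 5 and 6 by factors close to 1.

For the $i$th balancing column take $e_i/p_i-\mathbf 1$. These $m$ vectors span $p^\perp$, and their $p$-weighted sum is zero. So the origin is interior, relative to $p^\perp$, to their convex hull. This remains true after a small perturbation within $p^\perp$ that breaks their ties as prescribed. Consequently, every vector of $p^\perp$ is a combination of the balancing columns with strictly positive coefficients.

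Multiply the blocks by rapidly decreasing positive factors, so that every magnitude in a block exceeds every magnitude in the next. The resulting matrix $A$ decreases along the ranking, and $p^{\mathsf T}A=0$.

Put $q_j=1$ on the constraint columns. Their sum lies in $p^\perp$, so it can be cancelled by positive coefficients $q_j$ on the balancing columns. Then $Aq=0$, and Lemma 2 applies. QED

**Proof of the Corollary:** Apply the construction to the $s+2$ constraints
$$\frac{z_0}{y_1}<\frac{z'}{y_1},\qquad\frac{z_0+z'}{y_1}<\frac{y_0}{y_1},\qquad\frac{z_{j+1}}{z_j}<\frac{z_j}{y_0}\quad(0\le j<s).$$
They involve $s+4$ variables and are solvable. We obtain a producible ranking with $s+4$ rows and $2(s+2)+(s+4)=3s+8$ columns.

As shown above, the row counts of any producing sample satisfy the constraints. These force $z_0/y_0<1/2$ and $z_{j+1}/y_0<(z_j/y_0)^2$. Hence $y_0>2^{2^s}z_s\ge2^{2^s}$. QED
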